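# Edgeworth Expansions of Every Order for the Kernel Density Estimator with Plug-In and Cross-Validation Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how a bandwidth chosen from the sample changes the distribution of the kernel density estimator at a point. For a kernel of order $L$, Imai and Nishiyama (2022) gave an Edgeworth expansion with remainder $o(n^{-2L/(2L+1)})$ for the standardised estimator with a global plug-in bandwidth, assuming a pilot kernel of order $L_p>8L-1/2$. We prove expansions with remainder $O(n^{-D})$ for every $D$. They hold for every $L_p\ge2$, for every polynomial pilot bandwidth at which the pilot estimator is consistent in mean square, for Studentised and bias-corrected statistics, and for least squares cross-validation. For the plug-in rule we also give an explicit expansion, whose remainder is $O(n^{-1})$ at the usual pilot rate when $L_p>2L$. It shows that the earlier expansion omits a term. At points where $f^{(L)}(x)\ne0$, that expansion has its stated remainder if and only if $L_p>L(4L+1)$. Finally, we show that cross-validation can raise the coverage error of robust bias-corrected intervals from $O(n^{-4/5})$ to the exact order $n^{-1/5}$.

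## 1 Introduction

The kernel density estimator (KDE) is usually computed with a bandwidth selected from the same sample, whereas most of its distribution theory treats the bandwidth as deterministic. The two versions have the same normal limit. Their difference appears in higher-order terms, which determine the accuracy of confidence intervals.

For deterministic bandwidths, Hall (1991) established Edgeworth expansions of the KDE. Hall (1992) and Calonico, Cattaneo and Farrell (2018) used such expansions to compare methods of removing bias. For data-driven bandwidths, Hall and Kang (2001) showed that a global plug-in rule leaves the term of order $n^{-2/5}$ unchanged when the kernel has order $L=2$ and the pilot kernel has order $L_p=6$.

The closest work is Imai and Nishiyama (2022), hereafter IN. Their main theorem (Theorem 3.1) expands the distribution of the standardised KDE with remainder $o(n^{-2L/(2L+1)})$ under the condition $L_p>8L-1/2$. Their expansions for smaller $L_p$ and for the Studentised statistic are derived formally. They leave open the effect of cross-validation, and the joint effect of bandwidth selection and bias correction. We know of no later solution. Cattaneo, Farrell, Jansson and Masini (2024) give related fixed-order expansions for second-order $U$-statistics with deterministic bandwidths.

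This paper makes four contributions.

First, we establish Edgeworth expansions of every order, for standardised and Studentised statistics, with or without bias correction. The bandwidth may be chosen by cross-validation or by a plug-in rule with any $L_p\ge2$. No Cramér condition is imposed. Under the plug-in rule the kernel of the KDE need only be Lipschitz, so the Epanechnikov kernel is covered.

Second, we compute the leading effects of bandwidth selection in one formula. In the setting of IN its remainder is $O(n^{-1})$ whenever $L_p>2L$. For $L=2$, this replaces $o(n^{-4/5})$ under $L_p\ge16$ by $O(n^{-1})$ under $L_p\ge6$.

Third, we find the exact distance between the distributions under the selected and the optimal bandwidth. The bias of the pilot estimator produces a term that is absent from IN's expansion, and we determine when it can be dropped.

Fourth, we obtain the coverage error of robust bias-corrected intervals under both selectors.

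A Taylor expansion of the KDE in the bandwidth uses one derivative of the kernel for each order. We instead integrate over the possible values of the selected bandwidth by a Kac–Rice identity, so that the KDE is only ever evaluated at deterministic bandwidths. Such identities were used for parametric estimators by Skovgaard (1990) and Almudevar, Field and Robinson (2000).

The identity calls for a joint expansion of two local sums and a global $U$-statistic. To prove it we adapt the method of cumulants (Saulis and Statulevičius, 1991), the symmetrisation of Götze (1979), and the sample splitting of Callaert, Janssen and Veraverbeke (1980), Bickel, Götze and van Zwet (1986) and Nishiyama and Robinson (2000). The final change of variables follows Bhattacharya and Ghosh (1978).

Section 2 introduces the estimator, the selectors and the earlier expansions. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs and Appendix B the lemmas.

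## 2 Review of the Estimator and the Bandwidth Selectors

### 2.1 Estimator and Its First Order Properties

Fix a point $x$ and an even integer $L\ge2$. Write $p=2L+1$, $R(\psi)=\int\psi^2$, $I_j=R(f^{(j)})$ and $I=I_L$. A kernel has order $L$ if it integrates to one and its first non-zero moment of positive order is the $L$th.

For $r\geq1$, let $\mathcal K^r$ be the class of even functions $\psi\in C^{r-1}$ such that $\psi^{(r-1)}$ is Lipschitz and $\psi,\dots,\psi^{(r)}$ decrease faster than every power of $1/|u|$, the last almost everywhere. The Epanechnikov kernel is in $\mathcal K^1$, and the Gaussian kernel is in every $\mathcal K^r$.

**Assumption 1.** $X_1,\dots,X_n$ are i.i.d. with density $f$, and $f(x)>0$. The density has $2L+2$ continuous, bounded and integrable derivatives on $\mathbb R$.

**Assumption 2.** $K,M\in\mathcal K^1$. The kernel $K$ has order $L$, and $M$ has order at least $L$.

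The bandwidth is selected for $K$, and the density is estimated with $M$:
$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nM_{i,h},\qquad M_{i,h}=M\Big(\frac{X_i-x}h\Big).$$
The ordinary KDE has $M=K$. The bias-corrected estimator of Calonico et al. (2018), with a fixed ratio of its two bandwidths, has $M$ of order at least $L+2$.

The bandwidth minimising the asymptotic mean integrated squared error for $K$ is
$$h_0=\Big\{\frac{R(K)}{2LC_L^2In}\Big\}^{1/p},\qquad C_L=\frac1{L!}\int u^LK(u)\,du.\tag{2.1}$$
Put $\epsilon=(nh_0)^{-1/2}\asymp h_0^L$, and
$$\sigma^2(h)=h^{-1}\operatorname{Var}M_{1,h},\qquad \hat\sigma^2(h)=h^{-1}\Big\{\frac1n\sum_iM_{i,h}^2-\Big(\frac1n\sum_iM_{i,h}\Big)^2\Big\}.$$
Let $\theta_n=f(x)+O(h_0^L)$ be a deterministic centre, such as $f(x)$ or $\mathbb E\hat f_{h_0}(x)$. The standardised and Studentised statistics are
$$S(h)=\frac{\sqrt{nh}\{\hat f_h(x)-\theta_n\}}{\sigma(h_0)},\qquad T(h)=\frac{\sqrt{nh}\{\hat f_h(x)-\theta_n\}}{\hat\sigma(h)}.\tag{2.2}$$
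We write $W$ for either of them, and set it to zero when it is undefined. The scaled bias is $B(h)=\sqrt{nh}\{\mathbb E\hat f_h(x)-\theta_n\}/\sigma(h)$. The sequence $B_*=B(h_0)$ is bounded, and $W(h_0)-B_*$ is asymptotically standard normal.

### 2.2 Plug-In Method and Cross-Validation

Fix $0<c_1<1<c_2$ and let $\mathcal H_n=[c_1h_0,c_2h_0]$. Both selectors are described by a statistic of the form
$$\hat I(h)=\binom n2^{-1}\sum_{i<j}b(h)^{-p}\,G\Big(\frac{X_i-X_j}{b(h)}\Big).\tag{2.3}$$

**Assumption 3.** One of the following holds.

**(PI)** $H\in\mathcal K^{2L+1}$ is a kernel of order $L_p\ge2$, and $b=c_bn^{-\beta}$ with $c_b>0$ and $0<\beta<2/(4L+1)$. In (2.3), $G=H^{(2L)}$ and $b(h)=b$. The selected bandwidth $\hat h$ is (2.1) with $I$ replaced by $|\hat I|$.

**(CV)** $K\in\mathcal K^3$, and $\hat h$ is a measurable minimiser over $\mathcal H_n$ of
$$CV(h)=\frac{R(K)}{nh}+\binom n2^{-1}\sum_{i<j}\frac1h\gamma_n\Big(\frac{X_i-X_j}h\Big),\qquad\gamma_n=(1-n^{-1})K*K-2K.$$
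In (2.3), $G(u)=-\{u\gamma_n(u)\}'/(2LC_L^2)$ and $b(h)=h$. In statements about orders of magnitude we then put $b=h_0$.

Under (PI), $\hat I$ is the estimator of Hall and Marron (1987a). The criterion in (CV) is that of Rudemo (1982) and Bowman (1984). Differentiation gives
$$h\,CV'(h)=2LC_L^2h^{2L}\{\hat I(h)-I(h_0/h)^p\}.\tag{2.4}$$
Thus both rules lead to the equation $\hat I(h)=I(h_0/h)^p$.

Let $\bar h\in\mathcal H_n$ solve $\mathbb E\hat I(h)=I(h_0/h)^p$. Put $h(s)=\bar he^s$, $\mathcal S=\{s:h(s)\in\mathcal H_n\}$ and
$$\Psi(s)=d_n^{-1}\big[\hat I(h(s))-I\{h_0/h(s)\}^p\big],\qquad m=\mathbb E\Psi,\qquad U=\Psi-m,$$
where $d_n$ is chosen so that $m'(0)=1$. Finally, let
$$\eta^2=\operatorname{Var}U(0),\qquad\eta_2=n^{-1}b^{-(4L+1)/2},\qquad s_n=4\eta^{1/2}.$$
We call a sequence *negligible* if it is $O(n^{-D})$ for every $D$.

**Proposition 2.1 (The Estimating Equation).** *Under Assumptions 1–3, the following hold for large $n$.*

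*(i) $\bar h$ exists and is unique, $\bar h/h_0=1+O(b^2)$, and $d_n\to pI$. Uniformly on $\mathcal S$, $m'(s)=e^{-ps}+o(1)$ and $m''(s)=-pe^{-ps}+o(1)$.*

*(ii) We have*
$$\eta^2\sim(pI)^{-2}\big\{4n^{-1}\operatorname{Var}f^{(2L)}(X_1)+2R(G)R(f)\eta_2^2\big\}\asymp n^{-1}+\eta_2^2.\tag{2.5}$$

*(iii) Outside an event of negligible probability, $1/2\le\Psi'\le2$ on $[-s_n,s_n]$, $\pm\Psi(\pm s_n)\ge\eta^{1/2}$, and $\hat h=h(\hat s)$, where $\hat s$ is the zero of $\Psi$ in this interval.*

The proof is in A.1. The variance formula is classical; see Hall and Marron (1987a,b).

### 2.3 Review of Previous Studies

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $He_j$ be the monic Hermite polynomials. Put $\mu_j(h)=h^{-1}\mathbb E(M_{1,h}-\mathbb EM_{1,h})^j/\sigma(h)^j$. The expansion of Hall (1991) for the exactly standardised KDE is
$$\mathcal E_h(z)=\Phi(z)-\phi(z)\Big\{\frac{\mu_3(h)He_2(z)}{6\sqrt{nh}}+\frac{\mu_4(h)He_3(z)}{24nh}+\frac{\mu_3(h)^2He_5(z)}{72nh}\Big\}.$$

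IN take $M=K$, $\theta_n=\mathbb E\hat f_{h_0}(x)$ and $\beta=2/(4L+2L_p+1)$. Their Theorem 3.1 states that, if $L_p>8L-1/2$, then $\mathbb P(S(\hat h)\le z)=\mathcal E^{IN}(z)+o(\epsilon^2)$ uniformly in $z$, where
$$\mathcal E^{IN}(z)=\mathcal E_{h_0}(z)+\frac{2\rho_{11}}{pI}\phi(z)\Big[\sqrt{\frac{h_0}n}\Big\{\frac{z^2}{2\sigma_*}-\frac{\xi_{11}(z^2-1)}{\sigma_*^3}\Big\}+\frac z{\sigma_*^2}\sum_{j=L}^{2L-1}\frac{f^{(j)}(x)h_0^{j+1}}{(j-1)!}\int u^jK\Big].\tag{2.6}$$
Here $\sigma_*=\sigma(h_0)$ and, with $u_1=(X_1-x)/h_0$,
$$\rho_{11}=h_0^{-1}\operatorname{Cov}\{K(u_1),f^{(2L)}(X_1)\},\qquad\xi_{11}=h_0^{-1}\operatorname{Cov}\{K(u_1),K(u_1)+u_1K'(u_1)\}.$$
Our proofs use neither of these two results.

## 3 Main Results

Section 3.1 gives the expansion of every order and Section 3.2 its leading terms. Section 3.3 compares the selected and the optimal bandwidth. Section 3.4 treats confidence intervals in the case $L=2$.

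### 3.1 Edgeworth Expansion of Every Order

Write $\sigma_s=\sigma(h(s))$, $B_s=B(h(s))$ and $b_s=b(h(s))$. Let $a_s=\sigma_s/\sigma_*$ if $W=S$, and $a_s=1$ if $W=T$. Define
$$Z_{j,s}=\{nh(s)\}^{-1/2}\sum_i\big(M_{i,h(s)}^j-\mathbb EM_{i,h(s)}^j\big),\qquad Z_s=(Z_{1,s},Z_{2,s}),\qquad V_s=(Z_s,U(s)/\eta).$$
Then $W(h(s))=w_s(Z_s)$. For $S$ the map is $w_s(y)=a_s(y_1/\sigma_s+B_s)$, and for $T$ it is
$$w_s(y)=\Big(\frac{y_1}{\sigma_s}+B_s\Big)\Big\{1+\frac{y_2-2y_1\mathbb EM_{1,h(s)}}{\sigma_s^2\sqrt{nh(s)}}-\frac{y_1^2}{n\sigma_s^2}\Big\}^{-1/2}.\tag{3.1}$$

Let $\Sigma_s=\operatorname{Cov}V_s$. Write $\kappa_j$ for the $j$th cumulant, and $\kappa_{1,j}(Y',Y)$ for the joint cumulant of $Y'$ and $j$ copies of $Y$, so that $\kappa_{1,0}(Y',Y)=\mathbb EY'$. For an integer $k\ge3$, let $e_s$ be the function on $\mathbb R^3$ whose Fourier transform $\int e^{\mathrm it\cdot v}e_s(v)\,dv$ is
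$$\hat e_s(t)=e^{-t^\top\Sigma_st/2}\Big\{\sum_{j=0}^{k-1}\frac{\mathrm i^j}{j!}\kappa_{1,j}(\Psi'(s),t\cdot V_s)\Big\}\sum_{l=0}^k\frac1{l!}\Big\{\sum_{j=3}^k\frac{\mathrm i^j}{j!}\kappa_j(t\cdot V_s)\Big\}^l.\tag{3.2}$$
It is a normal density times a polynomial, and it involves only finitely many cumulants at the deterministic bandwidth $h(s)$.

**Theorem 3.1 (Expansion of Every Order).** *Let Assumptions 1–3 hold, let $W$ be $S$ or $T$, and let $D>0$.*

*(i) For every sufficiently large fixed $k$, uniformly in $z\in\mathbb R$,*
$$\mathbb P(W(\hat h)\le z)=\frac1\eta\int_{|s|\le s_n}\int_{|y|\le\log n}\mathbf 1\{w_s(y)\le z\}\,e_s\Big(y,-\frac{m(s)}\eta\Big)\,dy\,ds+O(n^{-D}).\tag{3.3}$$

*(ii) Let $c_{j,n}=\mathbb E[He_j(W(\hat h)-B_*)\mathbf 1\{|W(\hat h)-B_*|\le\log n\}]$. There is $c>0$ such that $c_{j,n}=O(n^{-c})$ for each $j\ge1$. For every sufficiently large fixed $k'$,*
$$\sup_z\Big|\mathbb P(W(\hat h)-B_*\le z)-\Phi(z)+\phi(z)\sum_{j=1}^{k'}\frac{c_{j,n}}{j!}He_{j-1}(z)\Big|=O(n^{-D}).\tag{3.4}$$

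*(iii) Part (ii) also holds with $\hat h$ replaced by $h\in\{h_0,\bar h\}$. For these bandwidths,*
$$\sup_z\Big|\mathbb P\Big(\frac{\sqrt{nh}\{\hat f_h(x)-\mathbb E\hat f_h(x)\}}{\sigma(h)}\le z\Big)-\mathcal E_h(z)\Big|=O(n^{-1}).\tag{3.5}$$

The proof is in A.2. Part (ii) has the familiar form of an Edgeworth series, and part (i) determines its coefficients to any order.

**Remark 1.** The assumptions do not depend on $D$. By (2.5), the range of $\beta$ in (PI) is exactly the range of positive exponents for which $\hat I$ is consistent in mean square. It includes the cases in which the degenerate part of $\hat I$ dominates its linear part.

**Remark 2.** Relative to IN, we remove the lower bound on $L_p$, the prescribed rate of $b$, the Cramér condition and the compact supports. Under (PI) we also weaken $K\in C^2$ to a Lipschitz condition. Two requirements are stronger. We take $H^{(2L)}$ to be Lipschitz rather than continuous. We also impose conditions on $f$ over the whole line, because $\hat I$ depends on the whole density. IN state smoothness near $x$, but their proof evaluates $f^{(2L+L_p)}$ at every observation.

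### 3.2 Explicit Form of the Leading Terms

To evaluate the first coefficients we use one more derivative.

**Assumption 4.** $M\in\mathcal K^2$.

Let $Y=-U(0)$, which is the leading term of $\hat s$. Put
$$z_s=\frac z{a_s}-B_s,\qquad\lambda_j(s)=\mathbb E\Big[Y\Big(\frac{Z_{1,s}}{\sigma_s}\Big)^j\Big],\qquad\bar\mu=\begin{cases}(L+\frac12)\eta^2&\text{under (PI)},\\-L\eta^2&\text{under (CV)}.\end{cases}$$

**Theorem 3.2 (The Effect of Bandwidth Selection).** *Under Assumptions 1–4, for $W=S$ or $T$ and uniformly in $z$,*
$$\mathbb P(W(\hat h)\le z)=\mathbb P(W(\bar h)\le z)+\mathcal C_n(z)+O(n^{-1})+o(\eta^2),\tag{3.6}$$
*where*
$$\mathcal C_n(z)=\Big[\Big(\bar\mu\,\partial_s+\frac{\eta^2}2\partial_s^2\Big)\Phi(z_s)-\partial_s\Big\{\Big(\lambda_1(s)+\frac{\lambda_2(s)}2z_s\Big)\phi(z_s)\Big\}\Big]_{s=0}.$$
*For $W=S$, the first term on the right of (3.6) may be replaced by $\mathcal E_{\bar h}(z_0)$.*

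The proof is in A.3.

**Remark 3.** The terms in $\bar\mu$ and $\eta^2$ would also arise if $\hat h$ were computed from an independent sample. The terms in $\lambda_1$ and $\lambda_2$ come from using the sample twice. Under (PI) with $\beta\le1/(4L+1)$, the remainder is $O(n^{-1})$. For the pilot rate of IN, this condition is $L_p>2L$.

### 3.3 Difference between $S(h_0)$ and $S(\hat h)$

We now take the statistic studied by IN.

**Assumption 5.** $M=K$ and $\theta_n=\mathbb E\hat f_{h_0}(x)$.

Define
$$\Delta_n(z)=\mathbb P(S(\hat h)\le z)-\mathbb P(S(h_0)\le z),\qquad A_x=\operatorname{sgn}(C_L)f^{(L)}(x)\Big\{\frac L{2If(x)}\Big\}^{1/2}.$$

**Corollary 3.3 (Plug-In Method).** *Let Assumptions 1–5 hold with (PI) and $\beta=2/(4L+2L_p+1)$. Suppose that $f$ has $2L+L_p$ continuous, bounded and integrable derivatives. Then, uniformly in $z$,*
$$\mathbb P(S(\hat h)\le z)=\mathcal E^{IN}(z)+\frac{(-1)^{L_p/2}A_x\,I_{L+L_p/2}\int u^{L_p}H}{pI\,L_p!}\,b^{L_p}\phi(z)+o(b^{L_p}).\tag{3.7}$$
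*If $f^{(L)}(x)\ne0$, the error of $\mathcal E^{IN}$ is $o(\epsilon^2)$ if and only if $L_p>L(4L+1)$. If in addition $f^{(2L)}(x)\ne I$, then*
$$\sup_z|\Delta_n(z)|\asymp\begin{cases}n^{-2L_p/(4L+2L_p+1)},&L_p\le2L+2,\\n^{-(L+1)/(2L+1)},&L_p\ge2L+4.\end{cases}\tag{3.8}$$

**Remark 4.** Hence the condition $L_p>8L-1/2$ in IN's Theorem 3.1 is not sufficient. For $L=2$, its conclusion fails at $L_p=16$ and $L_p=18$, even for smooth compactly supported kernels and a standard normal density at $x=0$. The extra term in (3.7) comes from $\mathbb E\hat I-I$. This bias is computed in the proof of their Proposition 2.1 but is not carried into the expansion of $\hat h$. Formula (3.7) confirms their other terms. For $L=2$ and $L_p=6$, the orders used in their simulations, the distance in (3.8) is $n^{-4/7}$.

For cross-validation, let $g(u)=-[u\{K*K(u)-2K(u)\}]'$ and
$$v_0=\frac{2R(g)R(f)}{p^2R(K)^2},\qquad J_0=\frac{f(x)\int(M*M)g}{pR(K)R(M)},\qquad J_1=\frac{f(x)\int(M*M)(u)\{ug(u)\}'du}{pR(K)R(M)}.$$

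**Corollary 3.4 (Cross-Validation).** *Under Assumptions 1–5 with (CV), uniformly in $z$,*
$$\Delta_n(z)=h_0\phi(z)\Big\{\frac{L-1}2A_xv_0+\Big(J_1-\frac{A_x^2v_0}2\Big)z+A_xJ_0(z^2-1)\Big\}+o(h_0).$$
*If $f^{(L)}(x)\ne0$, then $\sup_z|\Delta_n(z)|\asymp n^{-1/(2L+1)}$.*

At such points the effect of cross-validation dominates the skewness term of $\mathcal E_{h_0}$, which has order $h_0^L$. Both corollaries are proved in A.4.

### 3.4 Special Case: Bias-Corrected Intervals with $L=2$

Let $L=2$, $\theta_n=f(x)$ and $z=\Phi^{-1}(1-\alpha/2)$, and let $M$ have order at least four. The interval $\hat f_h(x)\pm z\hat\sigma(h)/\sqrt{nh}$ covers $f(x)$ when $|T(h)|\le z$. For deterministic $h\asymp n^{-1/5}$ and compactly supported kernels, Calonico et al. (2018) showed that its coverage error is $O(n^{-4/5})$.

**Corollary 3.5 (Coverage Error).** *In this setting, let Assumptions 1–4 hold. Under (PI) with $\beta<1/5$,*
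$$\mathbb P(|T(\hat h)|\le z)=1-\alpha+\Big\{\frac{2f(x)H^{(4)}(0)}{5IR(M)}z\phi(z)+o(1)\Big\}\frac{h_0}{nb^5}+O(n^{-4/5}).$$
*Under (CV),*
$$\mathbb P(|T(\hat h)|\le z)=1-\alpha+2J_1z\phi(z)h_0+o(n^{-1/5}).$$
*For $K=\phi$ and $M=\phi-\phi''/2$, we have $2J_1\approx-0.61f(x)$.*

The proof is in A.5.

**Remark 5.** Suppose that $H^{(4)}(0)\neq0$ and $\beta<1/5$. Then the plug-in rule preserves the rate $n^{-4/5}$ exactly when $\beta\le2/25$. For the pilot rate of IN this means $L_p\ge8$, while $L_p=2$ gives an error of order $n^{-28/65}$. With cross-validation and the Gaussian kernels above, the interval undercovers by an amount of exact order $n^{-1/5}$.

## 4 Discussion and Conclusions

The KDE with a plug-in or cross-validation bandwidth has an Edgeworth expansion of every order under a fixed amount of smoothness. Its leading terms separate three effects: the bias of the selector, its variability, and its dependence on the observations near $x$. Bias correction reduces the first two. It does not remove the third, which can govern the coverage error of two-sided intervals.

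The term omitted from (2.6) is proportional to $f^{(L)}(x)$. This is consistent with the poor coverage that IN report at points of high curvature, although we have not examined the matter by simulation.

Our results concern a fixed univariate density, a deterministic pilot bandwidth, and cross-validation over a range of order $n^{-1/p}$. Multi-stage pilot rules and the bootstrap are not covered.

## Appendix A Proofs of Results

The letters $C$ and $c$ denote positive constants independent of $n$ and $s$, and $\|\cdot\|_r$ is the $L^r(\mathbb P)$ norm. A dot denotes differentiation in $s$, or equivalently in $\log h$. *Regular* random variables are defined at the start of Appendix B; by Lemma 1 they have bounded moments of every order. We put
$$\delta=\epsilon+b^{1/2},\qquad\Lambda=\delta^{-1/60}.$$
Note that $\delta$, $\eta_2$ and $(nb)^{-1}$ are $O(n^{-c})$.

### A.1 Proof of Proposition 2.1

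The conditional mean of the kernel in (2.3), given that one argument equals $y$, is
$$\pi_h(y)=b(h)^{-2L}\int G(u)f(y+b(h)u)\,du.$$
We claim that, uniformly in $y\in\mathbb R$ and $h\in\mathcal H_n$,
$$\pi_h=f^{(2L)}+O(b^2),\qquad(h\partial_h)^l\pi_h=O(b^2),\quad l=1,2.\tag{A.1}$$
Under (PI), integration by parts gives $\pi_h(y)=\int H(u)f^{(2L)}(y+bu)\,du$, which proves the claim.

Under (CV), $\int u^jG=j\int u^j\gamma_n/(2LC_L^2)$. This moment vanishes for $j=0$ and for odd $j$. It is $O(n^{-1})$ for $2\le j<2L$, and it equals $(2L)!+O(n^{-1})$ for $j=2L$. Applying $h\partial_h$ replaces $G$ by $-(pG+uG')$, which multiplies the $j$th moment by $j-2L$. Since $n^{-1}h^{2-2L}=O(h^3)$, Taylor's formula gives (A.1).

As $L$ is even, $\mathbb Ef^{(2L)}(X_1)=I$. Hence $\mathbb E\hat I(h)=I+O(b^2)$, and its first two derivatives in $\log h$ are $O(b^2)$. This proves (i).

The Hoeffding decomposition is
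$$U(s)=\frac2n\sum_i\ell_s(X_i)+\binom n2^{-1}b_s^{-p}\sum_{i<j}q_s(X_i,X_j),\tag{A.2}$$
where, with $\pi=\pi_{h(s)}$,
$$d_n\ell_s=\pi-\mathbb E\pi(X_1),\qquad d_nq_s(y,y')=G\Big(\frac{y-y'}{b_s}\Big)-b_s^p\{\pi(y)+\pi(y')-\mathbb E\pi(X_1)\}.$$
We have $d_n^2\mathbb Eq_s^2\sim b_sR(G)R(f)$, which gives the equivalence in (2.5).

The variance of $f^{(2L)}(X_1)$ is positive. Otherwise $f^{(2L)}$ would equal $I>0$ on the support of $f$ and zero off it. By continuity it would then equal $I$ everywhere, contradicting integrability. This proves (ii).

By (A.1) and (A.2), the variables $U^{(l)}(s)/\eta$, $l\le2$, are regular. For $l=0,1$,
$$\sup_{\mathcal S}|U^{(l)}|\le|U^{(l)}(0)|+\int_{\mathcal S}|U^{(l+1)}|.$$
Markov's inequality with high moments therefore gives $\sup_{\mathcal S}(|U|+|U'|)\le\eta^{1/2}$ outside an event of negligible probability.

The function $m$ is increasing on $\mathcal S$, $m(0)=0$, and $m'=1+O(s_n)$ on $[-s_n,s_n]$. Hence $1/2\le\Psi'\le2$ on that interval, and $\pm\Psi(s)\ge\eta^{1/2}$ whenever $\pm s\ge s_n$. So $\Psi$ has exactly one zero in $\mathcal S$, where its sign changes from negative to positive. Part (iii) follows from the definition of $\hat h$ and (2.4). $\square$

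### A.2 Proof of Theorem 3.1

**Step 1: expansion at a deterministic bandwidth.** The covariance of $Z_s$ converges to $f(x)$ times the Gram matrix of $M$ and $M^2$ in $L^2(\mathbb R)$. This matrix is non-singular, because the range of $M$ contains an interval.

For $|s|\le s_n$, we have $\operatorname{Var}U(s)/\eta^2=1+O(s_n)$. Also, by (A.2),
$$\operatorname{Cov}(Z_s,U(s)/\eta)=O(\epsilon h_0/\eta)=O(h_0^{1/2}).$$
Let $\Sigma_*$ be block diagonal, with blocks equal to the covariance of $Z$ at the bandwidth $h_0$ and to $1$. Its eigenvalues are bounded above and away from zero, and $\Sigma_s=\Sigma_*+O(n^{-c})$.

The variable $\Psi'(s)$ is an average over pairs of a function $\chi(X_i,X_j)$ bounded by $n^C$. By symmetry,
$$\mathbb E[\Psi'(s)e^{\mathrm it\cdot V_s}]=\mathbb E[\chi(X_1,X_2)e^{\mathrm it\cdot V_s}].$$
The function $\hat e_s(t)$ is negligible for $|t|\ge\Lambda$. So Lemmas 3 and 4 give, for every fixed $D'$,
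$$\sup_{|s|\le s_n}\ \sup_{|t|\le n^{D'}}\big|\mathbb E[\Psi'(s)e^{\mathrm it\cdot V_s}]-\hat e_s(t)\big|=O(\delta^{k/4-1/2}).$$

Let $F$ be supported in a ball of radius $n^{D_0}$ in $\mathbb R^3$, with derivatives up to order four bounded by $n^{D_0}$. Then $|\hat F(t)|\le Cn^{4D_0}(1+|t|)^{-4}$. Since $\mathbb E|\Psi'(s)|\le C$, Fourier inversion yields
$$\Big|\mathbb E[\Psi'(s)F(V_s)]-\int Fe_s\Big|\le Cn^{4D_0}(\delta^{k/4-1/2}+n^{-D'}).\tag{A.3}$$
This is $O(n^{-D})$ when $k$ and $D'$ are large enough.

**Step 2: integration over the bandwidth.** The components of $Z_s$ and $\dot Z_s$ are regular. As in A.1, $\sup_{\mathcal S}|Z_s|\le\epsilon^{-1/4}$ outside an event of negligible probability. Let $\Omega_n$ be the event on which this bound and Proposition 2.1(iii) hold.

Let $\zeta(y)=\zeta_1(\epsilon^{1/4}y)$, where $\zeta_1$ is a fixed smooth cutoff equal to one on $|y|\le1$ and to zero on $|y|\ge2$. On the support of $\zeta$, the expression in braces in (3.1) is $1+o(1)$.

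Let $\varphi:\mathbb R\to[0,1]$ satisfy $|\varphi^{(j)}|\le Cn^{jD}$ for $j\le4$. Let $\varpi_\tau=\tau^{-1}\varpi(\cdot/\tau)$, where $\varpi$ is a smooth probability density on $[-1,1]$ and $\tau=n^{-D_1}$.

On $\Omega_n$, the map $s\mapsto\varphi(w_s(Z_s))$ has Lipschitz constant at most $n^{D+C}$, and $\Psi^{-1}$ has Lipschitz constant at most two. For large $D_1$, the substitution $u=\Psi(s)$ therefore gives
$$\int_{-s_n}^{s_n}\zeta(Z_s)\varphi(w_s(Z_s))\varpi_\tau(\Psi(s))\Psi'(s)\,ds=\varphi(W(\hat h))+O(n^{D+C}\tau).$$
Off $\Omega_n$, the left side is bounded by a power of $n$.

Take expectations, and apply (A.3) to
$$F(y,v)=\zeta(y)\varphi(w_s(y))\varpi_\tau(m(s)+\eta v).$$
The function $e_s$ has a bounded gradient, so
$$\int\varpi_\tau(m(s)+\eta v)e_s(y,v)\,dv=\eta^{-1}e_s(y,-m(s)/\eta)+O(\tau/\eta^2).$$
It also has Gaussian tails, so the region $|y|>\log n$ contributes negligibly. Choosing first $D_1$ and then $k$ large, we obtain
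$$\mathbb E\varphi(W(\hat h))=\frac1\eta\int_{|s|\le s_n}\int_{|y|\le\log n}\varphi(w_s(y))\,e_s\Big(y,-\frac{m(s)}\eta\Big)dy\,ds+O(n^{-D}),\tag{A.4}$$
uniformly over such $\varphi$.

**Step 3: polynomial form.** We show that, uniformly over measurable $\varphi$ with $|\varphi|\le1$, the main term of (A.4) equals
$$\int\varphi(B_*+u)\phi(u)P_n(u)\,du+O(n^{-D}).\tag{A.5}$$
Here $P_n$ is a polynomial of bounded degree, and the coefficients of $P_n-1$ are $O(n^{-c})$.

The functions $\sigma$ and $B$ have bounded derivatives in $\log h$ on $\mathcal H_n$. So for both statistics and $|s|\le s_n$,
$$w_s(y)=\frac{(1+\vartheta_1)y_1/\sigma_*+B_*+\vartheta_2}{(1+\vartheta_3y_1+\vartheta_4y_2+\vartheta_5y_1^2)^{1/2}},\qquad\vartheta=\vartheta(s)=O(n^{-c}).$$
Also $e_s=\phi_{\Sigma_s}\Pi_s$, where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. By Lemma 1, the polynomial $\Pi_s-1$ has coefficients $O(n^{-c})$.

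For $|y|\le C\log n$ and $\vartheta=O(n^{-c})$, we have $\partial w_s/\partial y_1=1/\sigma_*+o(1)$. Hence $u=w_s(y)-B_*$ can be solved as $y_1=y_1(u,y_2;\vartheta)$, with $y_1(u,y_2;0)=\sigma_*u$. By implicit differentiation, each derivative of this function is bounded by a power of $\log n$, and its derivatives at $\vartheta=0$ are polynomials in $(u,y_2)$.

Change variables from $y_1$ to $u$. Expand the new integrand, including the Jacobian, in $(\vartheta,\Sigma_s-\Sigma_*)$, holding the coefficients of $\Pi_s$ fixed. Write $v=-m(s)/\eta$. Every Taylor term is $\phi_{\Sigma_*}(\sigma_*u,y_2,v)$ times a polynomial in $(u,y_2,v)$. The remainder of order $j$ is $O(n^{-cj}(\log n)^{C_j})$ uniformly, so it contributes $O(n^{-D})$ for large $j$.

The domain of $(u,y_2)$ contains a disc of radius $c\log n$ about the origin. We may thus integrate the Taylor terms over $\mathbb R^2$ at negligible cost. Integrating out $y_2$ leaves $\phi(u)\phi(v)$ times a polynomial that equals $1$ up to coefficients $O(n^{-c})$. Finally, since $m'=1+O(s_n)$,
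$$\eta^{-1}\int_{|s|\le s_n}\phi(v)\,ds=1+O(n^{-c}),\qquad\eta^{-1}\int_{|s|\le s_n}|v|^j\phi(v)\,ds\le C_j.$$
Integration over $s$ proves (A.5).

**Step 4: conclusion.** Bound $\mathbf 1\{\cdot\le z\}$ above and below by functions $\varphi$ as in Step 2 that differ from it only on intervals of length $n^{-D}$. Since $\phi P_n$ is bounded, (A.4) and (A.5) give (3.3) and
$$\sup_z\Big|\mathbb P(W(\hat h)-B_*\le z)-\int_{-\infty}^z\phi P_n\Big|=O(n^{-D}).$$
Write $P_n=\sum_jc_j'He_j/j!$. Letting $z\to\infty$ gives $c_0'=1+O(n^{-D})$. Integration by parts over $[-\log n,\log n]$ gives $c_{j,n}=c_j'+O(n^{-D}\log^jn)$. Applying this with $D+1$ in place of $D$ proves (ii).

For $h\in\{h_0,\bar h\}$, repeat the argument with the weight $\Psi'$ replaced by $1$ and $V_s$ by $Z_s$, omitting the integration over $s$. This proves the first assertion of (iii). It also shows that $Z_{1,s}/\sigma_s$ has the usual cumulant-based Edgeworth series to every order. Its cumulants are
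$$\kappa_3=\frac{\mu_3(h)}{\sqrt{nh}},\qquad\kappa_4=\frac{\mu_4(h)}{nh}-\frac3n,\qquad\kappa_j=O(\epsilon^{j-2}).$$
As $\epsilon^3=O(n^{-1})$, (3.5) follows. $\square$

### A.3 Proof of Theorem 3.2

**Step 1: reduction to smooth test functions.** Put
$$\mathcal R_n(z)=\mathbb P(W(\hat h)\le z)-\mathbb P(W(\bar h)\le z)-\mathcal C_n(z).$$
Both $a_0-1$ and $B_0-B_*$ are $O(n^{-c})$. Theorem 3.1 and Taylor's formula therefore give
$$\mathcal R_n(B_*+z)=\phi(z)\tilde P_n(z)+O(n^{-2})$$
uniformly, where $\tilde P_n$ is a polynomial of bounded degree.

The functionals $P\mapsto\int\varphi'\phi P$, $\varphi\in C_c^\infty$, separate polynomials. So finitely many of them define a norm on the polynomials of any given degree. It is thus enough to prove
$$\int\varphi\,d\mathcal R_n=O(n^{-1})+o(\eta^2)$$
when $\varphi$ is a fixed function in $C_c^\infty$, translated by $B_*$.

Let $\varphi_s(u)=\varphi(a_s(u+B_s))$ and $N\sim N(0,1)$. Gaussian integration by parts gives
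$$\int\varphi\,d\mathcal C_n=\Big[\Big(\bar\mu\partial_s+\frac{\eta^2}2\partial_s^2\Big)\mathbb E\varphi_s(N)+\partial_s\Big\{\lambda_1(s)\mathbb E\varphi_s'(N)+\frac{\lambda_2(s)}2\mathbb E\varphi_s''(N)\Big\}\Big]_{s=0}.\tag{A.6}$$

**Step 2: stochastic expansion.** Put $\Theta(s)=\zeta(Z_s)\varphi(w_s(Z_s))$, and set $\hat s=0$ off $\Omega_n$. Up to a negligible error, the difference $\mathbb E\varphi(W(\hat h))-\mathbb E\varphi(W(\bar h))$ equals $\mathbb E\Theta(\hat s)-\mathbb E\Theta(0)$.

The functions $\sigma_s$ and $B_s$ have three bounded derivatives. By (3.1),
$$\zeta(y)\varphi(w_s(y))=\varphi_s(y_1/\sigma_s)+O\{\epsilon(1+|y|)^C\}.\tag{A.7}$$
The same holds after any fixed number of derivatives in $y$ and at most three in $s$. Here we use that $1\le\epsilon|y|^4$ wherever $\zeta\ne1$.

By Assumption 4, $\ddot Z_s$ has regular components. Continuity of dilations in $L^2(\mathbb R)$ gives $\sup_{|s|\le s_n}\|\ddot Z_s-\ddot Z_0\|_2\to0$. By interpolation this holds in every $L^r$. Consequently, uniformly for $|s|\le s_n$,
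$$\|\Theta''(s)-\Theta''(0)\|_4\to0,\qquad\|\Psi''(s)+p\|_4\to0.$$

Since $|\hat s|\le2|Y|$, we have $\|\hat s\mathbf 1\{|\hat s|\ge|s|\}\|_4\le C\eta\min(1,\eta^2/s^2)$. So any process $\xi$ with $\sup_{|s|\le s_n}\|\xi(s)\|_4\to0$ satisfies
$$\Big\|\int_0^{\hat s}(\hat s-s)\xi(s)\,ds\Big\|_2\le\int_{|s|\le s_n}\|\hat s\mathbf 1\{|\hat s|\ge|s|\}\|_4\|\xi(s)\|_4\,ds=o(\eta^2).$$

Apply this bound to the Taylor remainder in $\Psi(\hat s)=0$. In $L^2$,
$$\hat s=Y-\hat sU'(0)+\tfrac p2\hat s^2+o(\eta^2).$$
Thus $\|\hat s-Y\|_2=O(\eta^2)$, and $\|\hat s-Y\|_4=o(\eta)$ by interpolation. It follows that, in $L^2$,
$$\hat s=Y+Y_2+o(\eta^2),\qquad\hat s^2=Y^2+o(\eta^2),\qquad Y_2=\tfrac p2Y^2-YU'(0).$$
The same remainder bound, applied to $\Theta$, gives
$$\mathbb E\Theta(\hat s)-\mathbb E\Theta(0)=\mathbb E[Y\Theta'(0)]+\mathbb E[Y_2\Theta'(0)]+\tfrac12\mathbb E[Y^2\Theta''(0)]+o(\eta^2).\tag{A.8}$$

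**Step 3: the quadratic terms.** Let $\mathbf Z=(Z_0,\dot Z_0,\ddot Z_0)$. It has the form $\epsilon\sum_i(\mathbf v_i-\mathbb E\mathbf v_i)$, where $\mathbf v_i=\mathbf v(X_i)$, $|\mathbf v_i|\le C$ and $\mathbb E|\mathbf v_i|\le Ch_0$. Let $\mathbf N$ be a centred normal vector with the same covariance. For smooth $F$ whose derivatives have polynomial growth uniformly in $n$, Lindeberg's replacement argument gives
$$\mathbb EF(\mathbf Z)=\mathbb EF(\mathbf N)+O(n\epsilon^3h_0)=\mathbb EF(\mathbf N)+O(\epsilon).\tag{A.9}$$

Both $\Theta'(0)$ and $\Theta''(0)$ are such functions of $\mathbf Z$. The centred Gaussian process with the covariance of $\bar Z_s=Z_{1,s}/\sigma_s$ is standard normal at every $s$. Hence (A.7) and (A.9) give
$$\mathbb E\Theta^{(j)}(0)=\partial_s^j\mathbb E\varphi_s(N)|_{s=0}+O(\epsilon),\qquad j=1,2.$$

The covariance between $\mathbf Z$ and $(Y,U'(0))/\eta$ is $O(h_0^{1/2})$. By Lemma 1, all their joint cumulants of order three or more tend to zero. Along subsequences, the two vectors therefore converge to independent normal vectors, with all moments. The functions of $\mathbf Z$ involved are locally equicontinuous. So the last two expectations in (A.8) contribute
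$$\Big[\Big(\mathbb EY_2\,\partial_s+\frac{\eta^2}2\partial_s^2\Big)\mathbb E\varphi_s(N)\Big]_{s=0}+o(\eta^2).$$

Now $\mathbb EY_2=p\eta^2/2+\mathbb E[U(0)U'(0)]$. Under (PI), $U'=0$. Under (CV), the degenerate part of (A.2) dominates, and $-\int G(pG+uG')=-(p-\frac12)R(G)$. Hence $\mathbb E[U(0)U'(0)]\sim-(p-\frac12)\eta^2$. In both cases $\mathbb EY_2=\bar\mu+o(\eta^2)$.

**Step 4: the linear term.** Write $\Theta'(0)=F(\mathbf Z)$ and $q_{12}=q_0(X_1,X_2)$. By (A.2) and symmetry,
$$\mathbb E[YF(\mathbf Z)]=-2\mathbb E[\ell_0(X_1)F(\mathbf Z)]-b_0^{-p}\mathbb E[q_{12}F(\mathbf Z)].\tag{A.10}$$
We shall use the bound
$$\epsilon^2b_0^{-p}\,\mathbb E\big[|q_{12}||\mathbf v_1||\mathbf v_2|\big]\le C\omega,\qquad\omega=\frac{\min(h_0,b)}{nb^p}.$$

In the first term of (A.10), expand $F$ about $\mathbf Z-\epsilon\mathbf v_1$, which is independent of $X_1$. The constant term has mean zero. The linear term has a coefficient of order $\epsilon h_0$, and the remainder is $O(\epsilon^2h_0)=O(n^{-1})$.

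In the second term, put $\mathbf Z'=\mathbf Z-\epsilon\mathbf v_1-\epsilon\mathbf v_2$. Since $q_0$ is degenerate, $F(\mathbf Z)$ may be replaced by
$$F(\mathbf Z)-F(\mathbf Z'+\epsilon\mathbf v_1)-F(\mathbf Z'+\epsilon\mathbf v_2)+F(\mathbf Z').$$
This equals
$$\epsilon^2\mathbf v_1^\top\nabla^2F(\mathbf Z')\mathbf v_2+O\{\epsilon^3|\mathbf v_1||\mathbf v_2|(1+|\mathbf Z'|)^C\}.$$

The resulting coefficients are moments of $Y$ and $\mathbf Z$, since
$$\mathbb E[Y\mathbf Z]=-2\epsilon\,\mathbb E[\ell_0(X_1)\mathbf v_1],\qquad\mathbb E[Y\mathbf Z\mathbf Z^\top]=-2\epsilon^2b_0^{-p}\mathbb E[q_{12}\mathbf v_1\mathbf v_2^\top]+O(n^{-1}).\tag{A.11}$$
Applying (A.9) to the derivatives of $F$, we obtain
$$\mathbb E[YF(\mathbf Z)]=\sum_j\mathbb E[Y\mathbf Z_j]\,\mathbb E\partial_jF(\mathbf N)+\frac12\sum_{j,l}\mathbb E[Y\mathbf Z_j\mathbf Z_l]\,\mathbb E\partial_{jl}F(\mathbf N)+O(n^{-1}+\epsilon\omega).$$

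By (A.7), within the same error we may replace $F$ on the right by $\dot\varphi_0(\bar Z_0)+\varphi_0'(\bar Z_0)\dot{\bar Z}_0$. The normal counterparts of $\bar Z_0$ and $\dot{\bar Z}_0$ are independent, because $\operatorname{Var}\bar Z_s\equiv1$. The two sums become
$$\lambda_1\mathbb E\dot\varphi_0'(N)+\dot\lambda_1\mathbb E\varphi_0'(N)+\tfrac12\big\{\lambda_2\mathbb E\dot\varphi_0''(N)+\dot\lambda_2\mathbb E\varphi_0''(N)\big\},$$
evaluated at $s=0$. This is the last term of (A.6).

Finally, $\epsilon\omega\le n^{-1/2}\eta_2$. As $b$ is a power of $n$, either $\eta_2=O(n^{-1/2})$ or $n^{-1/2}=o(\eta_2)$. So $\epsilon\omega=O(n^{-1})+o(\eta^2)$, which proves (3.6). The last assertion of the theorem follows from (3.5). $\square$

### A.4 Proof of Corollaries 3.3 and 3.4

**Preliminary calculations.** These hold for general $M$. By (A.11), at $s=0$,
$$\lambda_1,\dot\lambda_1=O(\epsilon h_0),\qquad\lambda_2,\dot\lambda_2=O(\omega+n^{-1}).\tag{A.12}$$
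Inserting the definition of $q_0$, and writing $h=h(s)$, gives
$$\lambda_2(s)=-\frac{2h}{d_nnb_0^p\sigma_s^2}\iint M(u)M(u')G\Big(\frac{h(u-u')}{b_0}\Big)f(x+hu)f(x+hu')\,du\,du'+O(n^{-1}).$$
The derivative of the remainder is also $O(n^{-1})$.

Under (PI) with $h_0/b\to0$, the Lipschitz property of $G$ yields
$$\dot\lambda_2(0)=-\Big\{\frac{2f(x)G(0)}{pIR(M)}+o(1)\Big\}\frac{h_0}{nb^p}+O(n^{-1}).\tag{A.13}$$
Under (CV), (2.1) shows that $G/(Inh_0^p)\to g/R(K)$. Together with (2.5), this gives
$$\eta^2/h_0\to v_0,\qquad\lambda_2(0)/h_0\to-2J_0,\qquad\dot\lambda_2(0)/h_0\to-2J_1.\tag{A.14}$$

Under Assumption 5, Taylor expansion of $\int K(u)f(x+hu)\,du$ gives
$$B(h_0e^s)\to\frac{A_x}Le^{s/2}(e^{Ls}-1),\qquad\frac{\sigma(h_0e^s)}{\sigma_*}\to1,\tag{A.15}$$
locally uniformly and with two derivatives. Also $B(h_0)=0$.

**Proof of Corollary 3.3.** Here $h_0/b\to0$ and $\eta_2\asymp b^{L_p}$. Therefore $n^{-1}$, $\eta^2$ and $\omega\le\eta_2b^{1/2}$ are all $o(b^{L_p})$. Moreover, $\pi_h=f^{(2L)}+O(b^{L_p})$ uniformly, and
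$$\mathbb E\hat I-I\sim b^{L_p}\frac{\int u^{L_p}H}{L_p!}\int ff^{(2L+L_p)}=(-1)^{L_p/2}b^{L_p}\frac{\int u^{L_p}H}{L_p!}I_{L+L_p/2}.$$
We have $\log(\bar h/h_0)\sim-(\mathbb E\hat I-I)/(pI)$. By (A.15),
$$\mathcal E_{\bar h}(z_0)=\mathcal E_{h_0}(z)+\frac{A_x}{pI}(\mathbb E\hat I-I)\phi(z)+o(b^{L_p}).$$
This supplies the second term of (3.7).

In $\mathcal C_n$, only the term in $\lambda_1$ remains. Put
$$\rho(h)=\int K(u)\{(f^{(2L)}-I)f\}(x+hu)\,du,$$
so that $\rho(h_0)=\rho_{11}$. Then
$$\lambda_1(s)=-\frac2{pI}\sqrt{\frac{h(s)}n}\,\frac{\rho(h(s))}{\sigma_s}+O(\epsilon h_0b^{L_p}),$$
and likewise for the derivative. Evaluating at $h_0$ instead of $\bar h$ costs another $O(\epsilon h_0b^{L_p})$. Hence, with all derivatives now taken at $h_0$,
$$\mathcal C_n(z)=\frac{2\phi(z)}{pI\sigma_*}\sqrt{\frac{h_0}n}\Big[\rho_{11}\Big\{\frac12+(z^2-1)\frac{\dot\sigma}{\sigma_*}+z\dot B\Big\}+\dot\rho\Big]+o(b^{L_p}).\tag{A.16}$$

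Direct differentiation gives $\dot\sigma/\sigma_*=\frac12-\xi_{11}/\sigma_*^2$ and
$$\dot B=\frac{\sqrt{nh_0}}{\sigma_*}\Big\{\sum_{j=L}^{2L-1}\frac{f^{(j)}(x)h_0^j}{(j-1)!}\int u^jK+O(h_0^{2L})\Big\}.$$
Also $\dot\rho=O(h_0^{\min(L,L_p)})$, so its contribution is $O(n^{-1})+o(b^{L_p})$. Thus $\mathcal C_n=\mathcal E^{IN}-\mathcal E_{h_0}+o(b^{L_p})$, and (3.7) follows.

If $f^{(L)}(x)\ne0$, the coefficient of $b^{L_p}$ in (3.7) is non-zero. The relation $b^{L_p}=o(\epsilon^2)$ means
$$\frac{2L_p}{4L+2L_p+1}>\frac{2L}{2L+1},$$
which is equivalent to $L_p>L(4L+1)$.

By (3.5), (A.15) and (A.16),
$$\Delta_n(z)=\phi(z)\{C_1b^{L_p}+C_2h_0^{L+1}(\tfrac12+A_xz)\}+o(b^{L_p}+h_0^{L+1}).$$
Under the stated conditions, $C_1$, $C_2$ and $A_x$ are non-zero. The functions $1$ and $\frac12+A_xz$ are then linearly independent, so $\sup|\Delta_n|\asymp b^{L_p}+h_0^{L+1}$. The first term dominates exactly when $L_p<2L+\frac52+\frac1{2L}$. Since $L_p$ is even, this proves (3.8). $\square$

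**Proof of Corollary 3.4.** Since $\bar h/h_0=1+O(h_0^2)$, (3.5) shows that replacing $\bar h$ by $h_0$ changes the distribution function by $o(h_0)$. By (A.15), $\dot B_0\to A_x$ and $\ddot B_0\to(L+1)A_x$. Therefore, up to $o(h_0)$,
$$\mathcal C_n(z)=\phi(z)\Big[LA_x\eta^2-\frac{\eta^2}2\{(L+1)A_x+A_x^2z\}-\frac{\dot\lambda_2(0)}2z-\frac{A_x\lambda_2(0)}2(z^2-1)\Big].$$
Now insert (A.14). If $A_x\ne0$, the coefficient of $He_0$ is non-zero, which gives the exact order. $\square$

### A.5 Proof of Corollary 3.5

Here $B_s$ and its derivatives are $O(h_0^2)=O(\epsilon)$. We first treat the bandwidth $\bar h$. By (3.1), for even $\varphi\in C_c^\infty$,
$$\zeta(y)\varphi(w_0(y))=\varphi(y_1/\sigma_0)+\epsilon\,\varphi'(y_1/\sigma_0)\Pi(y)+O\{\epsilon^2(1+|y|)^C\},$$
where $\Pi$ is an even polynomial with bounded coefficients. The second term is odd in $y$, so its mean at $y=Z_0$ is $O(\epsilon^2)$ by (A.9). By (3.5), the first term has mean $\mathbb E\varphi(N)+O(\epsilon^2)$.

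Step 1 of A.3, applied to the symmetrised law of $T(\bar h)$, now gives
$$\mathbb P(|T(\bar h)|\le z)=1-\alpha+O(n^{-4/5}).$$
Any atoms of $T(\bar h)$ or $T(\hat h)$ have negligible mass, by Theorem 3.1.

In $\mathcal C_n(z)-\mathcal C_n(-z)$, the leading term in $\lambda_1$ cancels because $\phi$ is even. By (A.12),
$$\mathcal C_n(z)-\mathcal C_n(-z)=-\dot\lambda_2(0)z\phi(z)+O\{h_0^2(\eta^2+\omega)+n^{-1}\}.$$
In both cases of the corollary, $\eta^2=O(n^{-1}+\omega)$. The two expansions follow from (3.6), (A.13) and (A.14).

For the Gaussian example, the Fourier transforms are $\hat M(t)=(1+t^2/2)e^{-t^2/2}$ and $\hat g(t)=2t^2(e^{-t^2/2}-e^{-t^2})$. Parseval's identity gives
$$\begin{aligned}\int(M*M)(ug)'&=-\frac1{2\pi}\int\Big\{\Big(4t^2+2t^4-t^6-\frac{t^8}2\Big)e^{-3t^2/2}-(4t^2-3t^6-t^8)e^{-2t^2}\Big\}dt\\&=-\frac1{\sqrt{2\pi}}\Big(\frac{43}{54\sqrt3}+\frac{29}{512}\Big).\end{aligned}$$
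Together with $R(K)R(M)=27/(64\pi)$, this gives the stated value. $\square$

## Appendix B Lemmas

Assumptions 1–3 hold throughout. We consider three types of sums, all with kernels bounded by $C$.

- Type 0 is $n^{-1/2}\sum_i\psi(X_i)$, with $\mathbb E\psi(X_1)=0$.
- Type 1 is $\epsilon\sum_i\psi(X_i)$, with $\mathbb E\psi(X_1)=0$ and $\mathbb E|\psi(X_1)|\le Ch_0$.
- Type 2 is $n^{-1}b^{-1/2}\sum_{i<j}q(X_i,X_j)$, with $q$ symmetric, $\mathbb Eq(y,X_1)=0$ and $\mathbb E|q(y,X_1)|\le Cb$ for all $y$.

A random variable is *regular* if it is a linear combination of a bounded number of such sums with bounded coefficients.

**Lemma 1.** *If $Q$ is regular, then $|\kappa_k(Q)|\le(Ck)^{3k}\delta^{k-2}$ for all $k\ge2$, with $C$ independent of $k$. If $Q$ is a sum of type 2 restricted to the pairs that meet a given set of $r$ indices, the bound holds with the additional factor $kr/n$.*

*Proof.* By multilinearity, it suffices to bound a joint cumulant of $k_0$, $k_1$ and $k_2$ sums of the three types, where $k_0+k_1+k_2=k$. Expand it into joint cumulants of individual summands. Each choice of summands defines a multigraph whose vertices are the $v$ distinct indices and whose $k_2$ edges are the pairs.

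The cumulant vanishes if the graph is disconnected, by independence. It also vanishes if some index occurs in only one summand, since every moment containing that summand is then zero. We may therefore assume
$$v\le k_2+1,\qquad2v\le k_0+k_1+2k_2.\tag{B.1}$$

Write the cumulant as a sum over partitions of products of moments. The absolute values of the coefficients add up to at most $k^k$. In each block of a partition, retain a spanning forest of its edges and, if there is one, a single summand of type 1. Bound the other summands by constants.

Integrate from the leaves, taking the index of the retained summand as a root. This gives a factor $Cb$ for each retained edge and $Ch_0$ for the retained summand. The forests together connect all $v$ vertices, so they have at least $v-1$ edges. Each product of moments is thus at most $C^kab^{v-1}$, where $a=h_0$ if $k_1\ge1$ and $a=1$ otherwise.

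There are at most $(2k)^{2k}$ patterns of equalities among the indices, and each has at most $n^v$ realisations. After normalisation, it remains to show that
$$na\cdot n^{-k_0/2}\epsilon^{k_1}\,(nb)^{v-1-k_2}\,b^{k_2/2}\le\delta^{k-2}.\tag{B.2}$$

If $k_0+k_1\ge2$, then $na\,n^{-k_0/2}\epsilon^{k_1}\le\epsilon^{k_0+k_1-2}$. Since $nb\ge1$, (B.2) follows from (B.1).

If $k_0+k_1\le1$, then (B.1) gives $v\le k_2$. The left side of (B.2) is at most $b^{(k-2)/2}$ when $k_0+k_1=0$, and at most $(nb)^{-1/2}b^{(k-2)/2}$ when $k_0+k_1=1$. This proves the first assertion.

For a restricted sum, at least one vertex lies in the given set. Each pattern then has at most $vrn^{v-1}\le(kr/n)n^v$ realisations. $\square$

**Lemma 2.** *Let $\xi$ be uniform on a compact interval $\mathcal J$. Suppose that, on $\mathcal J$, the function $\psi$ has supremum norm and Lipschitz constant at most $C$ and oscillation at least $c$. Then, for all $t\in\mathbb R^2$,*
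$$1-\big|\mathbb E\exp\{\mathrm it_1\psi(\xi)+\mathrm it_2\psi(\xi)^2\}\big|\ge c'\min(1,|t|^2),$$
*where $c'>0$ depends only on $\mathcal J$, $C$ and $c$.*

*Proof.* A Lipschitz map increases Lebesgue measure by at most its Lipschitz constant. So the law of $\psi(\xi)$ dominates a fixed multiple of the uniform law on some interval $[a,a+c]\subset[-C,C]$.

After a linear change of $t$, bounded together with its inverse, it suffices to treat $(\xi_0,\xi_0^2)$ with $\xi_0$ uniform on $[0,1]$. This vector has a non-singular covariance. Its characteristic function has modulus less than one for $t\ne0$, and it tends to zero at infinity by van der Corput's lemma. These three facts give the bound. $\square$

**Lemma 3.** *For fixed $k\ge3$, uniformly in $s\in\mathcal S$ and $|t|\le\Lambda$,*
$$\mathbb E[\Psi'(s)e^{\mathrm it\cdot V_s}]=\hat e_s(t)+O(\delta^{k/4-1/2}).$$
*The same holds with $\Psi'(s)$ replaced by $1$, here and in (3.2).*

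*Proof.* Let $Q$ be regular, and let $r$ be the smallest even integer with $r\ge\Lambda^4$. Put $P_l(z)=\sum_{j=2}^l\kappa_j(Q)z^j/j!$. For complex $|z|\le\Lambda^2$ and $3\le j\le r$, Lemma 1 gives
$$\frac{|\kappa_j(Q)z^j|}{j!}\le(Cj^2\Lambda^2)^j\delta^{j-2}\le(C\Lambda^{30}\delta)^{j-2}=(C\delta^{1/2})^{j-2}.\tag{B.3}$$
Thus $|P_r|\le Cr$ on this disc. By Cauchy's estimate, the Taylor coefficients $\alpha_j$ of $e^{P_r}$ satisfy $|\alpha_j|\le e^{Cr}\Lambda^{-2j}$.

For $j\le r$, we have $\alpha_j=\mathbb EQ^j/j!$. As $r$ is even, for real $|u|\le2\Lambda$ both $\mathbb Ee^{\mathrm iuQ}$ and $e^{P_r(\mathrm iu)}$ differ from $\sum_{j<r}\alpha_j(\mathrm iu)^j$ by at most $2e^{Cr}(2/\Lambda)^r$. This is negligible. Using (B.3) again,
$$\mathbb Ee^{\mathrm iuQ}=e^{P_k(\mathrm iu)}+O(\delta^{(k-1)/2}),\qquad|u|\le2\Lambda.\tag{B.4}$$

Apply (B.4) with $uQ=t\cdot V_s+t'U'(s)/\eta$, where $|t'|\le1$. The left side and the main term on the right have second derivatives in $t'$ of order $O(\Lambda^2)$. Take difference quotients between $t'=0$ and $t'=\delta^{k/4}$. Their first derivatives at $t'=0$ then agree up to $O(\delta^{k/4-1/2})$. Since $\Psi'=m'+U'$, this produces the first factor in braces in (3.2).

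Finally, expand the exponential of the terms of degree at least three to order $k$. By (B.3), the error is $O(\Lambda\delta^{(k+1)/2})$. $\square$

**Lemma 4.** *For every $D'>0$, the quantity $\mathbb E[\chi(X_1,X_2)e^{\mathrm it\cdot V_s}]$ is negligible, uniformly in $s\in\mathcal S$, $\Lambda\le|t|\le n^{D'}$ and measurable $\chi$ with $|\chi|\le1$.*

*Proof.* By (A.2),
$$t\cdot V_s=\text{const}+\sum_i\psi(X_i)+\nu Q.$$
Here $Q$ is the sum of type 2 with kernel $q_s$, $|\nu|\asymp|t_3|\eta_2/\eta$, and
$$\psi(y)=\{nh(s)\}^{-1/2}(t_1M+t_2M^2)\Big(\frac{y-x}{h(s)}\Big)+t_*\ell_s(y),\qquad t_*=\frac{2t_3}{n\eta}.$$

**Case (a): $|\nu|\ge\Lambda^{1/2}$.** Up to functions of single observations, $\nu Q$ equals $\lambda\sum_{i<j}G((X_i-X_j)/b_s)$, where $|\lambda|\asymp|\nu|/(nb^{1/2})$.

Let $l$ be the smallest positive integer with $l|\lambda|\ge2(nb)^{-1/2}$. Put
$$\lambda_*=\min(1,l|\lambda|),\qquad r=\lceil1/(b\lambda_*^2)\rceil.$$
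Then $2\le r\le n/2$ for large $n$. With independent copies $X_i'$ of the $X_i$, define
$$\Gamma(y)=\sum_{i\le r}\Big\{G\Big(\frac{X_i-y}{b_s}\Big)-G\Big(\frac{X_i'-y}{b_s}\Big)\Big\},$$
$$\mathcal D(u)=1-\Big|\int e^{\mathrm iu\Gamma}f\Big|^2=\iint\big[1-\cos u\{\Gamma(y)-\Gamma(y')\}\big]f(y)f(y')\,dy\,dy'.$$

Condition on $X_{r+1},\dots,X_n$ and apply the Cauchy–Schwarz inequality. Write the squared conditional mean using the copies, and then integrate out $X_{r+1},\dots,X_n$. This gives
$$\big|\mathbb E[\chi e^{\mathrm it\cdot V_s}]\big|^2\le\mathbb E\Big|\int e^{\mathrm i\lambda\Gamma}f\Big|^{n-r}\le\mathbb Ee^{-n\mathcal D(\lambda)/4}\le\mathbb Ee^{-n\mathcal D(l\lambda)/(4l^2)}.\tag{B.5}$$
The last step uses $1-\cos lu\le l^2(1-\cos u)$.

We next bound $\mathcal D(l\lambda)$ from below. Its mean is $\iint(1-|\varrho_{y,y'}|^{2r})f(y)f(y')\,dy\,dy'$, where
$$\varrho_{y,y'}=\mathbb E\exp\Big[\mathrm il\lambda\Big\{G\Big(\frac{X_1-y}{b_s}\Big)-G\Big(\frac{X_1-y'}{b_s}\Big)\Big\}\Big].$$

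Choose a compact interval $\mathcal J$ on which the oscillation of $G$ is bounded away from zero. For $y$ in a small fixed neighbourhood of $x$, the law of $(X_1-y)/b_s$ dominates $cb$ times the uniform law on $\mathcal J$. If also $|y-y'|\ge Cb$ with $C$ large, Lemma 2 applies to $G(\cdot)-G(\cdot+(y-y')/b_s)$. It gives $1-|\varrho_{y,y'}|\ge cb\lambda_*^2$. These pairs $(y,y')$ have probability bounded away from zero, so $\mathbb E\mathcal D(l\lambda)\ge c_0>0$.

Changing one of the $2r$ variables changes $\mathcal D(l\lambda)$ by at most
$$Cb\int\min(1,|l\lambda G|)\le Cb^{3/4}\lambda_*.$$
For $l|\lambda|>1$, this uses $l|\lambda|\le Cn^{D'}$ and $\min(1,|u|)\le|u|^c$ with $c$ small.

The inequality of McDiarmid (1989) states that a function of independent variables, with bounded differences $\Delta_i$, falls $u$ below its mean with probability at most $\exp(-2u^2/\sum\Delta_i^2)$. Here $\sum\Delta_i^2\le Crb^{3/2}\lambda_*^2\le Cb^{1/2}$. Hence $\mathcal D(l\lambda)\ge c_0/2$ outside an event of negligible probability. Since $n/l^2\ge c\min(n,\nu^2)\ge c\Lambda$, the right side of (B.5) is negligible.

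**Case (b): $|\nu|<\Lambda^{1/2}$.** We first show that
$$1-|\mathbb Ee^{\mathrm i\psi(X_1)}|\ge c\Lambda^2/n.\tag{B.6}$$
In this case $|t_*|\asymp|\nu|b^{2L+1/2}\to0$, and also $|t_*|\le C|t_3|n^{-1/2}$.

For a probability measure $P'$, put
$$[\psi]=\Big(1-\Big|\int e^{\mathrm i\psi}dP'\Big|^2\Big)^{1/2}=2^{-1/2}\big\|e^{\mathrm i\psi(y)}-e^{\mathrm i\psi(y')}\big\|_{L^2(P'\otimes P')}.$$
This functional is subadditive, and it is at most $2\sup|\psi|$, with the supremum taken over the support of $P'$. If the law of $X_1$ dominates $aP'$, the left side of (B.6) is at least $a[\psi]^2/2$.

Suppose first that $|(t_1,t_2)|\ge|t_3|$. Let $P'$ be uniform on $x+h(s)\mathcal J'$, where $\mathcal J'$ is a compact interval on which $M$ is not constant. We may take $a=ch_0$. Since $t_*=o\{\min(1,\epsilon|t|)\}$, Lemma 2 and subadditivity give $[\psi]\ge c\min(1,\epsilon|t|)\ge c\epsilon\Lambda$. As $h_0\epsilon^2=n^{-1}$, (B.6) follows.

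Suppose next that $|t_3|>|(t_1,t_2)|$. Then $\eta_2/\eta\le C\Lambda^{-1/2}$, so $\eta\asymp n^{-1/2}$ and $|t_*|\asymp|t|n^{-1/2}$. Let $P'$ be the law of $X_1$ given $|X_1-x|\ge c$, with $c$ so small that $f^{(2L)}$ has positive variance under $P'$.

By (A.1) and $t_*\to0$, we have $[t_*\ell_s]\ge c|t_*|$. The other part of $\psi$ is $o(|t_*|)$ on the support of $P'$, because $M$ decreases rapidly. Here $a$ is a positive constant, so (B.6) holds again.

Now let $r=\lceil n\Lambda^{-3/2}\rceil$, and let $Q_1$ be the part of $Q$ formed by the pairs that meet the last $r$ indices. Since $\delta\le(r/n)^{1/2}$, Lemma 1 gives $\kappa_j(Q_1)=O\{(r/n)^{j/2}\}$ for each fixed $j$. Therefore $\mathbb E|\nu Q_1|^j=O(\Lambda^{-j/4})$.

Replace $e^{\mathrm i\nu Q_1}$ by its Taylor polynomial of degree $j-1$, at a cost $O(\Lambda^{-j/4})$, and expand the powers of $Q_1$. Each resulting product involves at most $2j$ indices. At least $r-2j$ of the last $r$ observations then enter only through independent factors $e^{\mathrm i\psi(X_i)}$. By (B.6),
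$$\big|\mathbb E[\chi e^{\mathrm it\cdot V_s}]\big|\le n^{Cj}\exp(-c\Lambda^{1/2})+O(\Lambda^{-j/4}).$$
Since $j$ is arbitrary, this is negligible. $\square$

## References

Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate M-estimates. *Annals of Statistics* 28, 275–297.

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Annals of Statistics* 6, 434–451.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Annals of Statistics* 14, 1463–1484.

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* 71, 353–360.

Callaert, H., Janssen, P. and Veraverbeke, N. (1980). An Edgeworth expansion for U-statistics. *Annals of Statistics* 8, 299–312.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association* 113, 767–779.

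Cattaneo, M. D., Farrell, M. H., Jansson, M. and Masini, R. P. (2024). Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 50, 333–355.

Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics* 22, 215–232.

Hall, P. (1992). Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density. *Annals of Statistics* 20, 675–694.

Hall, P. and Kang, K.-H. (2001). Bootstrapping nonparametric density estimators with empirically chosen bandwidths. *Annals of Statistics* 29, 1443–1468.

Hall, P. and Marron, J. S. (1987a). Estimation of integrated squared density derivatives. *Statistics and Probability Letters* 6, 109–115.

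Hall, P. and Marron, J. S. (1987b). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probability Theory and Related Fields* 74, 567–581.

Imai, S. and Nishiyama, Y. (2022). Higher-order asymptotic properties of kernel density estimator with global plug-in and its accompanying pilot bandwidth. arXiv:2210.01411.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989*, 148–188. Cambridge University Press.

Nishiyama, Y. and Robinson, P. M. (2000). Edgeworth expansions for semiparametric averaged derivatives. *Econometrica* 68, 931–979.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scandinavian Journal of Statistics* 9, 65–78.

Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. *Annals of Statistics* 18, 779–789.
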